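\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Xa}{\mathcal{X}}
\newcommand{\Aa}{\mathcal{A}}

\begin{document}

\title{Sharp Loewner order estimates\\ for real Wishart matrix moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Xa$ be a real central Wishart matrix with $N$ degrees of freedom and a positive definite covariance matrix $P$. For every $n\geq 2$ we prove the Loewner order estimates
\[
c_n\,\EE[\Xa^n]\ \leq\ \EE[(\Xa-NP)^n]\ \leq\ \EE[\Xa^n]-\kappa_n\sum_{a+b=n-1}\EE[\Xa^aP\Xa^b],
\]
where $c_n$ and $\kappa_n$ are the constants that give equality for a chi-square variable with $N$ degrees of freedom. In every dimension they are the best constants independent of $P$. We also find the best such constant in the monotonicity inequality for weighted matrix product moments. Bishop and Del Moral obtained weaker forms of the upper estimate and of the monotonicity inequality for $N=1$, and left open their extension to more general Wishart matrices. The lower estimate appears to be new even for $N=1$, where it gives $\EE[(\Xa-P)^n]\geq\frac{8}{15}\EE[\Xa^n]$ for all $n\geq2$.
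\end{abstract}

\section{Introduction}

Write $\Sym_r$ for the space of real symmetric matrices of size $r$. For $A,B\in\Sym_r$, the relation $A\leq B$ means that $B-A$ is positive semidefinite. We call it strict when $B-A$ is positive definite. Fix a positive definite $P\in\Sym_r$ and a number
\[
N\in\{1,\ldots,r-1\}\cup(r-1,\infty).
\]
Throughout the article $\Xa$ is a central Wishart matrix with these parameters, that is,
\[
\EE\big[e^{-\tr(S\Xa)}\big]=\det(I+2SP)^{-N/2}\qquad\text{for } S\geq0 .
\]
Its mean is $NP$. When $N$ is an integer, $\Xa=X_1X_1'+\cdots+X_NX_N'$ for independent centered Gaussian vectors $X_\alpha$ with covariance $P$.

If $r=1$ and $P=1$, then $\Xa$ is a chi-square variable $\xi$ with $N$ degrees of freedom. Its moments $\mu_n:=\EE[\xi^n]$ and $d_n:=\EE[(\xi-N)^n]$ satisfy
\begin{equation}\label{scalar}
\mu_{n+1}=(N+2n)\,\mu_n\qquad\text{and}\qquad d_{n+1}=2n\,(d_n+Nd_{n-1}).
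\end{equation}
For $r\geq 2$, the matrices $\EE[\Xa^n]$ and $\EE[(\Xa-NP)^n]$ are polynomials in $P$ and in the traces of its powers. Several exact formulae and algorithms are available~\cite{bdn,bryc,hk,lm}, but the number of terms grows quickly with $n$. Applications such as the matrix Bernstein inequality call instead for estimates in the Loewner order~\cite{zhu}.

Bishop and Del Moral~\cite{bd} obtained estimates of this kind for $N=1$, and stated their extension to more general Wishart matrices as an open problem. We solve this problem for all real central Wishart laws, with optimal constants, and we add a reverse inequality. The main step is to show that the recursions (\ref{scalar}) persist in every dimension as Loewner order inequalities. Related work is discussed in section~\ref{sec-comparison}.

\subsection{Statement of the main results}

As in~\cite{bd}, for $m\geq1$ and $v\in\NN^m$ we put $|v|:=v_1+\cdots+v_m$ and
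\[
M(v):=\EE\left[(\Xa P^{v_1})\cdots(\Xa P^{v_m})\right].
\]
For $n\geq 0$ we define
\[
W(m,n):=\sum_{v\in\NN^m,\ |v|=n}(1+v_m)\,M(v)\qquad\text{and}\qquad
\tau(m,n):=\sum_{v\in\NN^m,\ |v|=n}\tr M(v),
\]
together with $W(0,n):=P^n$ and $\tau(0,n):=1_{n=0}$. Each $M(v)$ commutes with $P$ (see section~\ref{sec-traces}). Hence $W(m,n)$ is the expected sum of all words with $m$ letters $\Xa$ and $n$ letters $P$, and
\begin{equation}\label{binomial}
\EE[(\Xa-sP)^n]=\sum_{0\leq k\leq n}(-s)^k\,W(n-k,k)
\end{equation}
for every real $s$. The first theorem compares these weighted moments with one another.

\begin{theo}\label{theo-1}
For all $m\geq1$ and $n\geq0$ we have
\begin{equation}\label{monotone}
W(m+1,n)\ \geq\ \frac{(n+1)(N+2m)}{m+1}\ W(m,n+1).
\end{equation}
This is an equality if $r=1$ and is strict if $r\geq2$. We also have the recursive inequality
\begin{equation}\label{recursive}
\begin{split}
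(m+1)\,W(m+1,n)\ \geq\ &(n+1)(N+2m-1)\,W(m,n+1)\\
&+\sum_{0\leq l\leq n}\Big[m\,\tr(P^{l+1})\,W(m,n-l)+(l+1)\,\tau(m,n-l)\,P^{l+1}\Big],
\end{split}
\end{equation}
which is an equality if $r=1$ or $N=1$.
\end{theo}

For $N=1$, inequality (\ref{monotone}) is proved in \cite[theorem 1.1]{bd} with the constant $2(n+1)/(n+2)$, which is less than $2$. The constant above is at least $\frac32(n+1)$ in that case. Inequality (\ref{recursive}) keeps track of the dimension. For example, when $P=I$ it gives $\EE[\Xa^{m+1}]\geq(N+r+2m-1)\,\EE[\Xa^m]$.

The second theorem concerns central moments. Its constants depend only on $n$ and $N$:
\[
c_n:=\frac{d_n}{\mu_n}\qquad\text{and}\qquad \kappa_n:=\frac{\mu_n-d_n}{n\,\mu_{n-1}} .
\]

\begin{theo}\label{theo-2}
For every $n\geq2$ we have
\begin{equation}\label{central}
c_n\,\EE[\Xa^n]\ \leq\ \EE[(\Xa-NP)^n]\ \leq\ \EE[\Xa^n]-\kappa_n\,W(n-1,1).
\end{equation}
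The lower estimate extends to every $0<s\leq N$, in the form
\begin{equation}\label{partial}
\frac{\EE[(\xi-s)^n]}{\EE[\xi^n]}\ \EE[\Xa^n]\ \leq\ \EE[(\Xa-sP)^n].
\end{equation}
All these inequalities are equalities if $r=1$. The lower estimates are strict if $r\geq2$.
\end{theo}

Together, the two theorems determine every estimate of the following two types.

\begin{cor}\label{cor-all}
Fix $r$, $N$, an order $n\geq2$ and numbers $\alpha_0,\ldots,\alpha_n\geq0$.
\begin{enumerate}
\item[(a)] The inequality $\sum_{k\geq0}\alpha_kW(n-k,k)\leq\EE[(\Xa-NP)^n]$ holds for all $P$ if and only if $\sum_{k\geq0}\alpha_k\binom nk\mu_{n-k}\leq d_n$.
\item[(b)] The inequality $\EE[(\Xa-NP)^n]\leq\EE[\Xa^n]-\sum_{k\geq1}\alpha_kW(n-k,k)$ holds for all $P$ if and only if $\sum_{k\geq1}\alpha_k\binom nk\mu_{n-k}\leq\mu_n-d_n$.
\end{enumerate}
Moreover, none of the constants in (\ref{monotone}), (\ref{central}) and (\ref{partial}) can be replaced by a larger one that is independent of $P$.
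\end{cor}

We finally specialize to the setting of~\cite{bd}. When $N=1$, it is shown there that $W(m+1,n)=\sum_{0\leq q\leq m+n}\rho_{m,n}(q)P^{1+q}$, where
\begin{equation}\label{rho}
\rho_{m,n}(q):=\sum_{\substack{k+l=q\\ 0\leq k\leq m,\ 0\leq l\leq n}}2^k\,\frac{m!}{(m-k)!}\,\binom{q+1}{l}\,\tau(m-k,n-l).
\end{equation}

\begin{cor}\label{cor-one}
Suppose that $N=1$.
\begin{enumerate}
\item[(a)] Let $\epsilon_n:=1$ for odd $n$ and $\epsilon_n:=n-1$ for even $n$. For all $n\geq2$,
\begin{equation}\label{rank-one}
\frac{8}{15}\,\EE[\Xa^n]\ \leq\ \EE[(\Xa-P)^n]\ \leq\ \EE[\Xa^n]-\epsilon_nP^n-\frac23\sum_{k\ \mathrm{odd},\ k\leq n-2}W(n-k,k).
\end{equation}
Both bounds are attained for $n=3$ and $r=1$.
\item[(b)] If $0\leq 2t\,\lambda_{\max}(P)<1$, then
\[
\frac8{15}\,\EE\big[e^{t\Xa}-I-t\Xa\big]\ \leq\ \EE\big[e^{t(\Xa-P)}\big]-I\ \leq\ \EE\big[e^{t\Xa}-I-t\Xa\big].
\]
\item[(c)] For $m\geq1$, $n\geq0$ and $0\leq q\leq m+n$,
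\[
\rho_{m,n}(q)\ \geq\ \frac{2m(n+1)}{m+1}\ \rho_{m-1,n+1}(q),
\]
with equality at $q=m+n$.
\end{enumerate}
\end{cor}

The upper bound in (\ref{rank-one}) is that of \cite[theorem 1.2]{bd}, with $1/4$ replaced by $2/3$. Part (c) appears in \cite[theorem 1.1]{bd} with the constant $2(n+1)/(n+2)$.

Theorem~\ref{theo-1} is proved in section~\ref{sec-product}. Theorem~\ref{theo-2} and the corollaries are proved in section~\ref{sec-estimates}. The proofs of two scalar lemmas are deferred to the appendix.

\subsection{Some notation}

All our statements are invariant under an orthogonal change of basis. We therefore take
\[
P=\operatorname{diag}(\lambda_1,\ldots,\lambda_r),\qquad \Xa=P^{1/2}ZP^{1/2},\qquad \overline Z:=Z-NI,
\]
where $Z$ is a Wishart matrix with $N$ degrees of freedom and covariance $I$. We write $\partial_i$ for $\partial/\partial\lambda_i$. For polynomials in $\lambda=(\lambda_1,\ldots,\lambda_r)$, the relation $F_1\succeq F_2$ means that all coefficients of $F_1-F_2$ are nonnegative. It is preserved by the operators $\lambda_i\partial_i$.

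The coefficient of $t^k$ in a formal power series $F$ is denoted by $[t^k]F$. Given a square matrix $Y$, we write $Y^{(i)}$ for the matrix obtained by deleting row $i$ and column $i$. The other rows and columns keep their labels.

\section{Some preliminary results}

\subsection{Chi-square moments}

Let $p$ be the density of $\xi$. The Stein operator of the chi-square law~\cite{dz} acts on polynomials by
\[
\Aa f(x):=(x-N)f(x)-2xf'(x).
\]
Since $(2xp)'=(N-x)p$, we have
\begin{equation}\label{density}
(2x\,p\,f)'=-p\,\Aa f,\qquad\text{and so}\qquad\EE[\Aa f(\xi)]=0 .
\end{equation}
The operator $\Aa$ raises the degree by one. It is therefore a bijection from the polynomials of degree at most $n-1$ onto the polynomials $h$ of degree at most $n$ with $\EE[h(\xi)]=0$. For every real $s$,
\begin{equation}\label{A-powers}
\Aa(x-s)^k=(x-s)^{k+1}-(N-s+2k)(x-s)^k-2ks\,(x-s)^{k-1}.
\end{equation}
Thus the moments $d_k(s):=\EE[(\xi-s)^k]$ satisfy
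\begin{equation}\label{d-rec}
d_{k+1}(s)=(N-s+2k)\,d_k(s)+2ks\,d_{k-1}(s),
\end{equation}
which reduces to (\ref{scalar}) for $s=0$ and $s=N$.

Now let $0\leq s\leq N$. Then every $d_k(s)$ is nonnegative and $d_2(s)\geq2N$. By (\ref{d-rec}) we have $d_{n+1}(s)\geq(N-s+2n)d_n(s)$ and $d_{n+2}(s)\geq2(n+1)\big(d_{n+1}(s)+sd_n(s)\big)$. Hence, for $n\geq2$,
\begin{equation}\label{growth}
d_n(s)\geq2^{n-1}(n-1)!\,N\qquad\text{and}\qquad d_{n+2}(s)\geq2(n+1)(N+2n)\,d_n(s).
\end{equation}
Expanding $\xi^n=((\xi-s)+s)^n$ shows that $c_n(s):=d_n(s)/\mu_n\leq1$.

We shall also use the sequence $\gamma_n:=2(n-1)\mu_{n-1}/d_n$, defined for $n\geq2$. From (\ref{scalar}) we get
\begin{equation}\label{gamma}
\gamma_2=1,\qquad\gamma_3=1+\frac N2,\qquad
\frac{\gamma_{n+1}}{\gamma_n}=\frac{2(n-1)d_n+Nd_n}{2(n-1)d_n+2(n-1)Nd_{n-1}}\geq1 .
\end{equation}
The binomial theorem gives
\[
c_n=\sum_{0\leq k\leq n}\frac{(-N)^k}{k!}\prod_{0\leq i<k}\frac{n-i}{N+2(n-i-1)} .
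\]
(This is the probability that an Ewens permutation with parameter $N/2$ has no fixed point; see~\cite{sjt}.) Each factor in the product is at most $\max(1/N,1/2)$ and tends to $1/2$ as $n\to\infty$. By dominated convergence, $c_n\to e^{-N/2}$. Since $c_n\gamma_n=2(n-1)/(N+2n-2)$, the sequence $\gamma_n$ increases to $e^{N/2}$, and
\begin{equation}\label{c-lower}
c_n\geq\frac{2(n-1)}{N+2(n-1)}\ e^{-N/2}.
\end{equation}

\subsection{Polynomial solutions of the Stein equation}

The next two lemmas give the signs of the Taylor coefficients at $x=N$ of two solutions of the equation $\Aa f=h$. Both are proved in the appendix.

\begin{lem}\label{lem-lower}
Let $n\geq2$ and $0<s\leq N$, and let $f_{n,s}$ be the polynomial such that
\[
\Aa f_{n,s}=(x-s)^n-c_n(s)\,x^n .
\]
Then $f_{n,s}^{(k)}(N)>0$ for $1\leq k\leq n-1$.
\end{lem}

\begin{lem}\label{lem-upper}
Let $n\geq2$ and $\overline f_n:=(1-c_n)\,x^{n-1}-f_{n,N}$. Then
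\[
\Aa\overline f_n=x^n-(x-N)^n-n\kappa_n\,x^{n-1},
\]
and $\overline f_n^{\,(k)}(N)\geq0$ for $1\leq k\leq n-1$.
\end{lem}

\subsection{Comparisons with existing literature}\label{sec-comparison}

The closest earlier work is~\cite{bd}, from which we take the matrices $M(v)$ and $W(m,n)$ and the idea of comparing consecutive terms of (\ref{binomial}). The proofs there use the fact that a product of rank one matrices factors into scalar quadratic forms, which fails for general $N$. Before that, Zhu~\cite{zhu} had used the bound $\EE[(\Xa-P)^n]\leq\EE[\Xa^n]+P^n$, also for $N=1$. Bishop, Del Moral and Niclas~\cite{bdn} later treated general sample sizes. They expand the matrix moments in powers of $1/N$ and derive norm estimates and concentration inequalities.

Ricard~\cite{ricard} proved that subtracting a conditional expectation contracts the positive cone of a noncommutative $L_p$ space when $p\geq2$. For even $n$ this gives $\EE\tr[(\Xa-NP)^n]\leq\EE\tr[\Xa^n]$, and it needs no Gaussian assumption. It is a trace inequality, and it provides no lower estimate.

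Our tools are classical. The integration by parts in section~\ref{sec-stein} is a form of the Stein--Haff identity~\cite{haff}; see~\cite{bailly,go} for recent work on Stein's method for Wishart laws. Passing from trace moments to matrix moments by differentiating in the covariance is a device of Letac and Massam~\cite{lm}. The positive expansion of a principal minor of a resolvent, in (\ref{schur}), is an elementary case of Fomin's identity~\cite{fomin}. Nonnegativity of the mixed moments of centered Gaussian squares is also a familiar tool, used for instance in~\cite{santos}. To our knowledge, proposition~\ref{prop-key} and lemmas~\ref{lem-lower} and~\ref{lem-upper} are new.

The lower estimate cannot be read off term by term from the trace expansions. For $N=1$, the third moment formulae in~\cite{zhu} give
\[
15\,\EE[(\Xa-P)^3]-8\,\EE[\Xa^3]=7\tr(P)^2P-\tr(P^2)\,P-2\tr(P)\,P^2-4P^3,
\]
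and three of the four coefficients are negative.

\section{Matrix product moments}\label{sec-product}

\subsection{Reduction to traces}\label{sec-traces}

For small $S\in\Sym_r$, the Laplace transform of $Z$ yields
\[
\EE\big[e^{\tr(S\overline Z)}\big]=\exp\Big(\frac N2\sum_{k\geq2}\frac{2^k}{k}\tr(S^k)\Big).
\]
The right side is a power series with nonnegative coefficients in the variables $S_{ij}$, $i\leq j$. It follows that
\begin{equation}\label{mixed}
\text{\emph{every mixed moment of the entries of $\overline Z$ is nonnegative.}}
\end{equation}
The same formula shows that these moments are polynomials in $N$.

The law of $Z$ is invariant under conjugation by diagonal matrices of signs, and these matrices commute with $P$. So the expectation of any word in $\Xa$ and $P$ is diagonal. In particular it commutes with $P$.

For $n\geq1$, let $\Lambda_n$ be the linear map from polynomials of degree at most $n$ to diagonal matrices given by
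\[
\Lambda_n(x^m):=\binom nm^{-1}W(m,n-m),\qquad 0\leq m\leq n .
\]
By (\ref{binomial}),
\begin{equation}\label{Lambda}
\Lambda_n\big((x-s)^n\big)=\EE[(\Xa-sP)^n].
\end{equation}
If $r=1$, then $\Lambda_n(h)=\EE[h(\xi)]\,P^n$.

\begin{lem}\label{lem-lift}
Let $h$ have degree at most $n$. Then $\tr\Lambda_n(h)$ is a polynomial in $\lambda$, and
\[
\Lambda_n(h)_{ii}=\frac1n\,\lambda_i\partial_i\tr\Lambda_n(h).
\]
Furthermore, for $m\geq1$ and $l\geq0$,
\begin{equation}\label{W-tau}
\tr W(m,l)=\frac{m+l}{m}\,\tau(m,l)\qquad\text{and}\qquad \lambda_i\partial_i\,\tau(m,l)=m\,W(m,l)_{ii}.
\end{equation}
\end{lem}

\begin{proof}
The polynomials $(x-s)^n$, for real $s$, span those of degree at most $n$. So we may assume that $h=(x-s)^n$. The matrices $\Xa-sP$ and $P(Z-sI)$ are conjugate by a diagonal matrix, and their powers therefore have the same diagonal entries. The first assertion follows by taking expectations in
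\[
\lambda_i\partial_i\tr\big[(P(Z-sI))^n\big]=n\,\big[(P(Z-sI))^n\big]_{ii}.
\]
Next, $\tr M(v)$ is invariant under cyclic shifts of $v$. In $\tr W(m,l)$ we may thus replace the weight $1+v_m$ by its cyclic average $1+l/m$. This is the first identity in (\ref{W-tau}). The second follows by applying the first assertion to $\Lambda_{m+l}(x^m)$.
\end{proof}

\subsection{A Stein formula with a positive remainder}\label{sec-stein}

In dimension one, $\Lambda_n$ vanishes on the range of $\Aa$. In higher dimensions we have the following substitute.

\begin{prop}\label{prop-key}
Let $n\geq2$, and let $f$ be a polynomial of degree at most $n-1$ such that $f^{(k)}(N)\geq0$ for all $k\geq1$. Then
\[
\Lambda_n(\Aa f)\geq0 .
\]
This is an equality if $r=1$. It is strict if $r\geq2$ and $f$ is not constant.
\end{prop}

\begin{proof}
Put $Y:=\Xa-sP$ for real $s$. In this proof $\sum_{a,b}$ runs over $a,b\geq0$ with $a+b=n-2$.

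\emph{Step 1: integration by parts.} We claim that
\begin{equation}\label{ibp}
\EE\tr\big[(\Xa-NP)Y^{n-1}\big]=\sum_{a,b}\EE\big[\tr(PY^a)\tr(\Xa Y^b)+\tr(PY^a\Xa Y^b)\big].
\end{equation}
Both sides are polynomials in $N$, so we may assume that $N$ is a positive integer and that $\Xa=\sum_\alpha X_\alpha X_\alpha'$. Let $(e_i)$ be the canonical basis. The $i$-th coordinate of $X_\alpha$ has variance $\lambda_i$, and the derivative of $Y$ with respect to it is $e_iX_\alpha'+X_\alpha e_i'$. Gaussian integration by parts gives
\[
\EE\big[X_\alpha'Y^{n-1}X_\alpha\big]=\EE\tr(PY^{n-1})+\sum_{a,b}\sum_i\lambda_i\,\EE\big[e_i'Y^a(e_iX_\alpha'+X_\alpha e_i')Y^bX_\alpha\big].
\]
Using $e_i'Y^bX_\alpha=X_\alpha'Y^be_i$ and summing over $\alpha$, we obtain (\ref{ibp}).

Differentiating the trace of (\ref{Lambda}) once and twice in $s$ gives
\begin{align*}
\tr\Lambda_n\big((x-s)^{n-1}\big)&=\EE\tr(PY^{n-1}),\\
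(n-1)\tr\Lambda_n\big((x-s)^{n-2}\big)&=\sum_{a,b}\EE\tr(PY^aPY^b).
\end{align*}
As $x=(x-s)+s$ and $\Xa=Y+sP$, we deduce that
\begin{align*}
\tr\Lambda_n\big((x-N)(x-s)^{n-1}\big)&=\EE\tr\big[(\Xa-NP)Y^{n-1}\big],\\
(n-1)\tr\Lambda_n\big(x(x-s)^{n-2}\big)&=\sum_{a,b}\EE\tr(PY^a\Xa Y^b).
\end{align*}
Subtract twice the second line from the first and apply (\ref{ibp}). In terms of the formal series $G:=(I-tY)^{-1}$, the result is
\begin{equation}\label{defect}
\tr\Lambda_n\big(\Aa(x-s)^{n-1}\big)=[t^{n-2}]\ \EE\big[\tr(PG)\tr(\Xa G)-\tr(PG\Xa G)\big].
\end{equation}

\emph{Step 2: removing the minus sign.} For any square matrix $Y$, the Schur complement formula states that
\begin{equation}\label{schur}
G_{ii}G_{kj}-G_{ki}G_{ij}=G_{ii}\ \big[(I-tY^{(i)})^{-1}\big]_{kj}\qquad\text{for } j,k\neq i .
\end{equation}
The left side vanishes if $j=i$ or $k=i$. Multiply it by $\lambda_i\Xa_{jk}$ and sum over all $i,j,k$. This produces the expression inside the expectation in (\ref{defect}). Hence
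\begin{equation}\label{positive}
\tr\Lambda_n\big(\Aa(x-s)^{n-1}\big)=\sum_i\lambda_i\sum_{a,b}\EE\Big[(Y^a)_{ii}\ \tr\big(\Xa^{(i)}(Y^{(i)})^b\big)\Big].
\end{equation}

\emph{Step 3: positivity.} Set $u:=N-s$, so that
\[
Y=P^{1/2}(\overline Z+uI)P^{1/2}\qquad\text{and}\qquad \Xa=P^{1/2}(\overline Z+NI)P^{1/2}.
\]
By (\ref{mixed}), the right side of (\ref{positive}) is a polynomial in $(u,\lambda)$ with nonnegative coefficients. Its degree in $u$ is at most $n-2$. The left side equals
\[
\sum_{0\leq k\leq n-1}\binom{n-1}{k}\,u^{n-1-k}\,\Delta_k,\qquad\text{where}\qquad\Delta_k:=\tr\Lambda_n\big(\Aa(x-N)^k\big).
\]
Therefore $\Delta_0=0$, and $\Delta_k\succeq0$ for $1\leq k\leq n-1$.

Suppose that $r\geq2$, and take $j\neq i$. The term $a=0$ of (\ref{positive}) contains the summand
\[
\lambda_i\,\EE\big[\Xa_{jj}(Y_{jj})^{n-2}\big]=\lambda_i\lambda_j^{n-1}\sum_{1\leq k\leq n-1}\binom{n-2}{k-1}(d_k+Nd_{k-1})\,u^{n-1-k}.
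\]
Here $d_k+Nd_{k-1}>0$. So for $1\leq k\leq n-1$ and every $i$, some monomial divisible by $\lambda_i$ has a positive coefficient in $\Delta_k$.

By lemma~\ref{lem-lift}, $\Lambda_n(\Aa1)=0$, and $\Lambda_n(\Aa(x-N)^k)$ is positive definite for $1\leq k\leq n-1$ and $r\geq2$. For $r=1$ all these matrices vanish by (\ref{density}). We conclude by expanding $f$ in powers of $x-N$.
\end{proof}

\subsection{Weighted matrix product moments}

We now prove theorem~\ref{theo-1}.

\begin{proof}[Proof of (\ref{monotone})]
Apply proposition~\ref{prop-key} to $\Lambda_{m+n+1}$ and $f=x^m$. Since $\Aa x^m=x^{m+1}-(N+2m)x^m$, we get
\[
\binom{m+n+1}{m+1}^{-1}W(m+1,n)\ \geq\ (N+2m)\binom{m+n+1}{m}^{-1}W(m,n+1).
\]
This is (\ref{monotone}). The proposition also gives the assertions on equality and strictness.
\end{proof}

\begin{proof}[Proof of (\ref{recursive})]
Let $\phi_m(\lambda):=\EE\tr(\Xa^m)$ and $\psi_m(\lambda):=\EE\tr(P\Xa^m)$, and consider the polynomial
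\[
R_m:=\phi_{m+1}-(N+2m-1)\,\psi_m-\tr(P)\,\phi_m .
\]
We first show that $R_m\succeq0$. Use (\ref{ibp}) with $s=0$ and order $m+1$, and separate the product $\tr(P)\tr(\Xa^m)$ from the others. With $H:=\Xa(I-t\Xa)^{-1}$, this gives
\begin{align*}
R_m&=\sum_{1\leq a<m}\EE\big[\tr(P\Xa^a)\tr(\Xa^{m-a})-\tr(P\Xa^m)\big]\\
&=[t^{m-2}]\ \sum_{i\neq j}\lambda_i\,\EE\big[H_{ii}H_{jj}-H_{ij}H_{ji}\big].
\end{align*}
In particular $R_m=0$ if $r=1$. For $r\geq2$, by relabelling it suffices to examine the term $(i,j)=(1,2)$.

We use the Bartlett decomposition (see \cite[section 3.2]{muirhead}). It states that $Z$ has the law of $TT'$, where $T$ is lower triangular with independent entries. When $N>r-1$, the entry $T_{kk}$ is a chi variable with $N-k+1$ degrees of freedom and the entries below the diagonal are standard normal. When $N\leq r-1$, Gram--Schmidt orthogonalization gives the same description of the first $N$ columns, and the other columns are zero. In both cases all mixed moments of the entries of $T$ are nonnegative.

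With $\Gamma:=(I-t\,T'PT)^{-1}$ we have $H=P^{1/2}T\,\Gamma\,T'P^{1/2}$. The first two rows of $T$ vanish outside the first two columns, so
\[
H_{11}H_{22}-H_{12}H_{21}=\lambda_1\lambda_2\,T_{11}^2T_{22}^2\ (\Gamma_{11}\Gamma_{22}-\Gamma_{12}\Gamma_{21}).
\]
By (\ref{schur}) applied to $T'PT$, the last factor has nonnegative coefficients as a series in $t$, $\lambda$ and the entries of $T$. Hence $R_m\succeq0$. If $N=1$, then $T_{22}=0$ and $R_m=0$.

Now replace each $\lambda_i$ by the series $\lambda_i(z):=\lambda_i/(1-z\lambda_i)$. This preserves nonnegativity of coefficients. By the definition of $\tau$,
\[
\phi_m(\lambda(z))=\EE\tr\big[(\Xa(I-zP)^{-1})^m\big]=\sum_{n\geq0}\tau(m,n)\,z^n .
\]
Lemma~\ref{lem-lift} gives $m\psi_m=\sum_i\lambda_i^2\partial_i\phi_m$. Since $\lambda_i'(z)=\lambda_i(z)^2$, it follows that $m\,\psi_m(\lambda(z))=\frac{d}{dz}\phi_m(\lambda(z))$. The relation $[z^n]R_m(\lambda(z))\succeq0$ therefore reads
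\[
\tau(m+1,n)\ \succeq\ \frac{(n+1)(N+2m-1)}{m}\,\tau(m,n+1)+\sum_{0\leq l\leq n}\tr(P^{l+1})\,\tau(m,n-l).
\]
Applying $\lambda_i\partial_i$ and using (\ref{W-tau}), we obtain the $i$-th diagonal entry of (\ref{recursive}). Equality holds whenever $R_m=0$.
\end{proof}

\section{Some central moment estimates}\label{sec-estimates}

\begin{proof}[Proof of theorem~\ref{theo-2}]
By lemmas~\ref{lem-lower} and~\ref{lem-upper}, proposition~\ref{prop-key} applies to $f_{n,s}$ and to $\overline f_n$. By (\ref{Lambda}) and the definition of $\Lambda_n$,
\begin{align*}
\Lambda_n(\Aa f_{n,s})&=\EE[(\Xa-sP)^n]-c_n(s)\,\EE[\Xa^n],\\
\Lambda_n(\Aa\overline f_n)&=\EE[\Xa^n]-\EE[(\Xa-NP)^n]-\kappa_nW(n-1,1).
\end{align*}
Both matrices are thus positive semidefinite, and both vanish if $r=1$. The first is positive definite if $r\geq2$, because $f_{n,s}$ is not constant.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor-all}]
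Put $z_k:=\binom nk\mu_{n-k}$. By (\ref{monotone}) and the identity $W(1,n-1)=nNP^n$, the matrices $V_k:=W(n-k,k)/z_k$ satisfy
\[
V_0\geq V_1\geq\cdots\geq V_n=P^n\geq0 .
\]
In this notation (\ref{central}) reads
\[
d_nV_0\leq\EE[(\Xa-NP)^n]\leq\EE[\Xa^n]-(\mu_n-d_n)V_1 .
\]
This proves that the conditions in (a) and (b) are sufficient.

Conversely, let $P$ tend to $\operatorname{diag}(1,0,\ldots,0)$. The $(1,1)$ entry of each matrix involved tends to its value for $r=1$ and $P=1$. Hence the conditions are necessary. The same limit shows that the constants in (\ref{monotone}), (\ref{central}) and (\ref{partial}) are optimal, since these are equalities for $r=1$.
\end{proof}

\begin{proof}[Proof of corollary~\ref{cor-one}]
(a) For $N=1$ we have $c_2=2/3$, $c_3=8/15$ and $c_4=4/7$. For $n\geq5$, (\ref{c-lower}) gives $c_n\geq\frac89e^{-1/2}>\frac8{15}$, because $e<25/9$. This proves the lower bound.

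For the upper bound, note that $\mu_n-d_n=z_1-z_2+z_3-\cdots$, with $z_k$ as above. For odd $k\leq n-2$,
\[
\frac{z_{k+1}}{z_k}=\frac{1}{k+1}\cdot\frac{n-k}{2(n-k)-1}\leq\frac13 .
\]
The terms left over after this pairing are $z_n=1$ if $n$ is odd, and $z_{n-1}-z_n=n-1$ if $n$ is even. Thus $\mu_n-d_n\geq\epsilon_n+\frac23\sum_{k\ \mathrm{odd},\ k\leq n-2}z_k$, and corollary~\ref{cor-all}(b) applies. For $n=3$, $r=1$ and $P=1$, all three members of (\ref{rank-one}) equal $8$.

(b) Multiply $\frac8{15}\EE[\Xa^n]\leq\EE[(\Xa-P)^n]\leq\EE[\Xa^n]$ by $t^n/n!$ and sum over $n\geq2$. Summation and expectation may be exchanged because $\EE[e^{t\tr\Xa}]<\infty$.

(c) Taking traces in (\ref{monotone}) and using (\ref{W-tau}) gives
\[
\tau(a+1,b)\geq2(b+1)\,\tau(a,b+1)
\]
for $a\geq1$ and $b\geq0$. This is also true for $a=0$, since the right side is then zero. For $k+l=q$, let $\theta(k,l)$ and $\theta^*(k,l)$ be the summands of $\rho_{m,n}(q)$ and $\rho_{m-1,n+1}(q)$ in (\ref{rho}), extended by zero outside their ranges. For $0\leq k\leq m-1$ and $0\leq l\leq n+1$ we have
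\[
2m\,l\,\theta^*(k,l)=(k+2)\,\theta(k+1,l-1),\qquad 2m\,(n+1-l)\,\theta^*(k,l)\leq(m-k)\,\theta(k,l).
\]
The first relation uses $l\binom{q+1}{l}=(k+2)\binom{q+1}{l-1}$, and the second uses the inequality for $\tau$. Add the two and sum over $(k,l)$. Each $\theta(k,l)$ receives a weight at most $(k+1)+(m-k)=m+1$, which proves the inequality. The equality at $q=m+n$ follows from $\rho_{m,n}(m+n)=2^mm!\binom{m+n+1}{n}$.
\end{proof}

\section*{Appendix}

\subsection*{Proof of lemma~\ref{lem-lower}}

\emph{Step 1: the first derivative.} Evaluating the defining equation at $x=N$ gives
\[
2Nf_{n,s}'(N)=c_n(s)N^n-(N-s)^n .
\]
With $\eta:=s/N$ we have $\xi-s=(1-\eta)\xi+\eta(\xi-N)$. All mixed moments of $\xi$ and $\xi-N$ are nonnegative, because all the $d_k$ are. Hence $d_n(s)\geq(1-\eta)^n\mu_n+\eta^nd_n$. It follows that $c_n(s)>(1-\eta)^n$, that is, $f_{n,s}'(N)>0$.

For the higher derivatives, write $f_{n,s}=\sum_{j<n}g_{n,j}(x-s)^j$, and set $g_{n,j}:=0$ for $j<0$ and for $j\geq n$. Since $s\leq N$, it is enough to show that $g_{n,k}>0$ whenever $2\leq k<n$. We fix $k\geq2$ and $s$, and let $n$ vary. Put
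\[
\delta_n:=d_n(s)\qquad\text{and}\qquad D_n:=g_{n,k}/\delta_n\qquad\text{for } n\geq k .
\]
Then $D_k=0$, and we must prove that $D_n>0$ for $n>k$.

\medskip
\emph{Step 2: $D_n$ tends to zero.} Integrating (\ref{density}) over $(0,s)$ gives
\[
2s\,p(s)\,g_{n,0}=-\int_0^s\big[(x-s)^n-c_n(s)x^n\big]\,p(x)\,dx ,
\]
so that $|g_{n,0}|\leq s^{n-1}/p(s)$. By (\ref{A-powers}), comparing the coefficients of $(x-s)^j$ in the defining equation gives, for $0\leq j<n$,
\begin{equation}\label{g-rec}
2(j+1)s\,g_{n,j+1}+(N-s+2j)\,g_{n,j}-g_{n,j-1}=c_n(s)\binom nj s^{n-j}.
\end{equation}
By induction on $j$, we get $g_{n,j}=O(n^js^n)$ as $n\to\infty$ for each fixed $j$. On the other hand, $\delta_n$ grows factorially by (\ref{growth}). Hence $D_n\to0$.

\medskip
\emph{Step 3: the increments.} Let $u_n$ and $w_n$ be the coefficients of $(x-s)^k$ in the expansions at $s$ of
\[
\Aa^{-1}\big((x-s)^n-\delta_n\big)\qquad\text{and}\qquad\Aa^{-1}(x^n-\mu_n)
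\]
respectively. Then $D_n=u_n/\delta_n-w_n/\mu_n$. From $\Aa x^n=x^{n+1}-(N+2n)x^n$ we get
\[
\frac{w_{n+1}}{\mu_{n+1}}-\frac{w_n}{\mu_n}=\binom nk\frac{s^{n-k}}{\mu_{n+1}} .
\]
We have $u_k=0$ and $u_{k+1}=1$, and (\ref{A-powers}) shows that
\[
u_{n+1}=(N-s+2n)\,u_n+2ns\,u_{n-1}\qquad\text{for } n>k .
\]
This is the recursion (\ref{d-rec}) satisfied by $\delta_n$. So the determinants $C_n:=u_{n+1}\delta_n-u_n\delta_{n+1}$ satisfy $C_k=\delta_k$ and $C_n=-2ns\,C_{n-1}$ for $n>k$. Moreover, for $n\geq k$,
\[
u_{n+2}\delta_n-u_n\delta_{n+2}=(N-s+2n+2)\,C_n .
\]
Combining these identities, we find for $n\geq k$ that
\begin{equation}\label{increments}
D_{n+2}-D_n=(-1)^{n-k}A_n-B_n,
\end{equation}
with the positive numbers
\[
A_n:=\frac{(N-s+2n+2)\,(2s)^{n-k}\,n!\,\delta_k}{k!\,\delta_n\,\delta_{n+2}},\qquad
B_n:=\frac{s^{n-k}}{\mu_{n+2}}\left[(N+2n+2)\binom nk+s\binom{n+1}{k}\right].
\]

\medskip
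\emph{Step 4: the signs.} When $n-k$ is odd, the increments (\ref{increments}) are negative. The sequence $D_{k+1},D_{k+3},\ldots$ thus decreases strictly to zero, and its terms are positive.

To treat even $n-k$, we compare the growth of $A_n$ and $B_n$. Two applications of (\ref{growth}) give
\[
\delta_{n+4}\geq4(n+1)(n+3)(N+2n)(N+2n+4)\,\delta_n .
\]
We also have $(N-s+2n+6)/(N-s+2n+2)\leq(n+3)/(n+1)$. Therefore
\[
\frac{A_{n+2}}{A_n}\leq\frac{s^2(n+2)}{(n+1)(N+2n+4)}\cdot\frac{1}{N+2n}.
\]
Since $k\geq2$, for $m\in\{n,n+1\}$ we have
\[
\binom{m+2}{k}\Big/\binom mk\ \geq\ \frac{(m+2)(m+1)}{m(m-1)}\ \geq\ \frac{(n+3)(n+2)}{(n+1)\,n}.
\]
As $\mu_{n+4}=(N+2n+4)(N+2n+6)\,\mu_{n+2}$, this gives
\[
\frac{B_{n+2}}{B_n}\geq\frac{s^2(n+2)}{(n+1)(N+2n+4)}\cdot\frac{n+3}{n\,(N+2n+6)}.
\]
Now $(n+3)(N+2n)-n(N+2n+6)=3N>0$. We conclude that
\[
A_{n+2}/B_{n+2}<A_n/B_n\qquad\text{for all } n\geq k .
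\]
Consequently, once an increment of the sequence $D_k,D_{k+2},D_{k+4},\ldots$ is nonpositive, all later increments are negative. Suppose that a term $D_m$ of this sequence, with $m>k$, were nonpositive. Since $D_k=0$, an earlier increment would be nonpositive. The sequence would then decrease strictly from $D_m$ on, and it could not tend to zero. This contradicts step 2 and proves the lemma. \qed

\subsection*{Proof of lemma~\ref{lem-upper}}

The formula for $\Aa\overline f_n$ follows from $\Aa x^{n-1}=x^n-(N+2n-2)x^{n-1}$ and $n\kappa_n=(1-c_n)(N+2n-2)$.

Take $s=N$ in the preceding proof and write $g_k:=g_{n,k}$. We must show that
\begin{equation}\label{goal}
g_{j-1}\leq(1-c_n)\binom{n-1}{j-1}N^{n-j}\qquad\text{for } 2\leq j\leq n .
\end{equation}
Equation (\ref{g-rec}) now reads
\[
2(k+1)Ng_{k+1}+2kg_k-g_{k-1}=c_n\binom nkN^{n-k},\qquad 0\leq k<n .
\]
Multiply by $d_k$ and sum over $0\leq k<j$. By (\ref{scalar}), the terms in $g_0,\ldots,g_{j-2}$ cancel, and we are left with
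\[
d_j\,g_{j-1}+2jNd_{j-1}\,g_j=c_n\sum_{0\leq k<j}\binom nkN^{n-k}d_k .
\]
We have $g_j\geq0$, by lemma~\ref{lem-lower} if $j<n$ and trivially if $j=n$. Put $l:=n-j$, substitute $k=j-i$, and use $\binom{n}{j-i}=\binom nj\binom ji/\binom{l+i}{i}$. This gives
\[
g_{j-1}\leq n\,c_n\,S\,\binom{n-1}{j-1}N^{n-j},\qquad\text{where}\qquad
S:=\frac{1}{j\,d_j}\sum_{1\leq i\leq j}\binom{l+i}{i}^{-1}\binom jiN^id_{j-i}.
\]
So (\ref{goal}) will follow from the inequality $n(n-1)S\leq\omega_n$, where
\[
\omega_n:=(n-1)\Big(\frac{\mu_n}{d_n}-1\Big)=(n-1)(\gamma_n-1)+\frac N2\,\gamma_n .
\]
By (\ref{gamma}), the sequence $\omega_n$ is nondecreasing, with $\omega_2=N/2$ and $\omega_n\geq nN/2$ for $n\geq3$.

If $j=2$, then $d_1=0$ and $d_2=2N$ give $n(n-1)S=N/2\leq\omega_n$.

Let $j\geq3$. We have $\binom{l+i}{i}\geq\binom{l+2}{2}$ for $i\geq2$, and $\sum_{i\geq1}\binom jiN^id_{j-i}=\mu_j-d_j$. Also $d_j\geq2(j-1)d_{j-1}$. Hence
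\begin{align*}
(l+1)(l+2)\,S&\leq\frac{2(\mu_j-d_j)}{j\,d_j}+l\,\frac{Nd_{j-1}}{d_j}\\
&\leq\frac{2\,\omega_j}{j(j-1)}+\frac{lN}{2(j-1)}\ \leq\ \frac{\omega_n}{j-1}\Big(\frac2j+\frac ln\Big).
\end{align*}
It remains to check that $(n-1)(2n+jl)\leq j(j-1)(l+1)(l+2)$. With $n=j+l$, the right side minus the left side equals
\[
(j^2-2j-2)\,l^2+(2j^2-6j+2)\,l ,
\]
and both coefficients are positive for $j\geq3$. \qed

\end{document}
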